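# Limit cycles of the Steiglitz-McBride method and global convergence by numerator padding

Claude

*Autonomous unpublished manuscript*

***Abstract*—The Steiglitz-McBride method fits a rational model through a sequence of least-squares problems. Guarantees for estimators built on it, including sparse ones, commonly assume that the iterations converge. We examine this assumption in the large-sample limit, for open-loop data with white or consistently whitened noise. We first show that it is false in general: with a colored input, the iterates from the usual initialization can be attracted by a cycle of period two, even though the plant belongs to the model structure and is identifiable. We then show that extra numerator coefficients restore convergence. For every positive, twice continuously differentiable input spectrum there is an integer $m$, depending on that spectrum alone, such that orders $n_b\ge n_a+m$ give convergence to any plant in the model structure, for every $n_a$, signal-to-noise ratio and stable initialization. Over autoregressive inputs of order $p$, the choice $m=p$ suffices and is optimal up to an additive constant. For plants outside the model structure, convergence can fail even with a white input and a second order model. With a padded numerator, we nevertheless bound the average output error of the iterates, after refitting their numerators, in terms of the best weighted $H_\infty$ approximation error and the signal and noise levels. The counterexamples, and the convergence theorem for identifiable plants, carry over almost surely to sufficiently long data records.**

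## I. Introduction

Rational transfer functions can describe slow or resonant dynamics with few parameters, which makes them a standard model class in system identification [1]. Their drawback is that the prediction error criterion is not convex. One of the oldest ways around this difficulty is the method of Steiglitz and McBride [2], a time-domain relative of the Sanathanan-Koerner iteration [3]. The data are filtered by the inverse of the current denominator, a linear regression is solved, and the two steps are repeated.

Since every step is a linear regression, the method is a convenient building block. Zhu [4] and Zhu and Hjalmarsson [5] extended it to colored noise by first whitening the noise with a high order ARX model. Rojas, Tóth and Hjalmarsson [6] combined this extension with their SPARSEVA estimator to obtain sparse rational models. Their result on rational models [6, Theorem 5.5] assumes that the iterations converge, and they point out that global convergence is largely an open problem. Whitening the noise colors the input, so the question that matters for these estimators concerns general input spectra.

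The classical analysis is due to Stoica and Söderström [7]. For white noise and a plant in the model structure, they proved local convergence, and global convergence when the *Signal-to-Noise Ratio* (SNR) is sufficiently high. Later methods avoid the question by first estimating a high order plant model and then reducing it [8]. For undermodelled plants and white signals, Regalia and Mboup [9] bounded the error at any fixed point by a Hankel singular value; see also [10]. That bound does not say whether a fixed point is approached. For the related vector fitting algorithm, which works on finitely many frequency samples, examples of non-convergence are known [11], [12].

Our first contribution is a negative answer to the general question. We construct attracting cycles in the setting of [7], with white noise, infinitely many samples, an identifiable plant in the model structure, and an input of positive spectrum.

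Our second contribution is a remedy that leaves the iteration unchanged. It is enough to let the numerator order exceed the denominator order by an amount computed from the input spectrum. We call this *padding*. The amount does not depend on the plant, its order, its stability margin, the noise level or the initialization. The idea is suggested by the architecture of [6]: when the iteration is followed by a sparse estimator, superfluous coefficients can be introduced for the sake of convergence and left for that estimator to discard.

Our third contribution concerns undermodelling. We show that the iteration need not converge even for a white input, and we prove an error bound that holds along the iterates whether they converge or not.

The positive results draw on several earlier ideas. The shift structure of least-squares normal equations was used by Mullis and Roberts [13] to prove stability of the fitted model, and such stability results extend to autoregressive inputs [14]. Hankel forms of the Steiglitz-McBride criterion for white inputs appear in [10]. Conditions that tie model orders to the orders of a rational input spectrum occur in the study of local minima of the output error criterion [15]. Expressing finite projections through the phase of a spectral factor is familiar in prediction theory [16]. The new ingredient is an inequality between consecutive iterates (Lemma 5.1) which holds for colored inputs uniformly over all plants and all stable pre-filters.

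Sections II and III fix the notation and the problem. Section IV describes the iteration and the padding rule, and Section V states the results. Section VI evaluates the rule on examples, and Section VII concludes. The proofs are in the appendices.

## II. Notation

Transfer functions are written in the delay variable $z=q^{-1}$. Integrals without a stated measure are over the unit circle, with respect to $d\omega/2\pi$. The $L_2$ and $L_\infty$ norms are $\|\cdot\|$ and $\|\cdot\|_\infty$. A function is *real* if its Fourier coefficients are real. The polynomials of degree at most $k$ form the space $\mathcal P_k$. A polynomial is *stable* if it has no zeros in $|z|\le1$. A spectrum is *autoregressive* (AR) of order at most $p$ if it equals $1/|D|^2$ for a real stable $D\in\mathcal P_p$.

A cycle of period $p$ of a smooth map $T$ is *attracting* if the Jacobian of $T^p$ at a point of the cycle has spectral radius less than one.

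## III. Problem setup

The data $\{u_t,y_t\}_{t=1}^N$ are generated in open loop by

$$y_t=G(z)u_t+H_o(z)e_t,\qquad u_t=F_u(z)w_t. \tag{1}$$

The sequences $w$ and $e$ are independent of each other and i.i.d., with zero means and variances $1$ and $\sigma^2>0$. All transfer functions are real. The plant satisfies $G\in H_\infty$ and $G(0)=0$. The noise filter $H_o$ is rational with $H_o(0)=1$, and $H_o$, $F_u$ and their inverses belong to $H_\infty$. We put

$$F:=F_u/H_o,\qquad \Phi:=|F|^2 .$$

Thus $\Phi$ is the input spectrum after the noise has been whitened. For white noise it is the input spectrum itself.

The model is $B/A$, with real polynomials

$$A=1+a_1z+\dots+a_{n_a}z^{n_a},\qquad B=b_1z+\dots+b_{n_b}z^{n_b}. \tag{2}$$

The set of stable denominators of this form is denoted by $\mathcal S$. The plant *belongs to the model structure* if $G=B_o/A_o$ for a pair (2) with $A_o\in\mathcal S$. It is *identifiable* if, in addition, no other pair (2) satisfies $AG=B$. This holds, for instance, if $A_o$ and $B_o$ are coprime and $\deg A_o=n_a$.

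## IV. Methods

### A. The Steiglitz-McBride iteration

Let $K_N\in H_\infty$ be a possibly data-dependent real filter. We assume that

$$\|K_N-1/H_o\|_\infty\to0\quad\text{almost surely}.$$

For white noise, $K_N=1$ gives the original method. The method of [4]–[6] takes $K_N$ from a high order ARX model. Conditions under which that choice satisfies our assumption are given in [17] and [8, Lemma 3.1].

Given a denominator $C\in\mathcal S$, one iteration minimizes

$$V_N(A,B;C):=\frac1N\sum_{t=1}^N\Big[\frac{AK_N}{C}\,y_t-\frac{BK_N}{C}\,u_t\Big]^2 \tag{3}$$

over the pairs (2), with all filters started from zero. As $N\to\infty$, this criterion tends to

$$W(A,B;C):=\Big\|\frac{F(AG-B)}{C}\Big\|^2+\sigma^2\Big\|\frac AC\Big\|^2 \tag{4}$$

(see Appendix G). The quadratic function (4) is strictly convex in the parameters, and its minimizer depends smoothly on $C$. We write $T(C)$ for the minimizing denominator.

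The *large-sample iterates* $(A^{(k+1)},B^{(k+1)})$ are the minimizers of (4) with $C=A^{(k)}$. The usual initialization is $A^{(0)}=1$.

### B. Numerator padding

Let $s_k^2$ be the error variance of the best linear one-step predictor of order $k$ for a process with spectrum $\Phi$, and let $s_\infty^2=F(0)^2$. Define

$$\pi_k:=\min_{D\in\mathcal P_k}\|1-FD\|=\big(1-s_\infty^2/s_k^2\big)^{1/2}. \tag{5}$$

The equality follows by minimizing first over a scalar multiple of $D$. These numbers can be obtained from the Levinson recursion. Next, define

$$\nu_m:=\sum_{l=1}^\infty\sqrt l\;\pi_{m+l-1},\qquad m\ge0. \tag{6}$$

The *padding condition* is

$$n_b=n_a+m,\qquad \nu_m\le\tfrac12. \tag{7}$$

Since $\nu_m$ is non-increasing, the condition remains true when $n_b$ is increased.

*Proposition 4.1 (Finite padding):* If $\Phi$ is positive and twice continuously differentiable, then $\nu_m\to0$. The decay is geometric if $\Phi$ is also rational. If $\Phi$ is AR of order at most $p$, then $\nu_p=0$.

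*Proof:* Given in Appendix H. ■

**Algorithm 1** Steiglitz-McBride with a padded numerator

```
Require: data, a whitening filter K_N, the spectrum Φ, orders n_a and n_b.
1: Find m with ν_m ≤ 1/2 and replace n_b by max(n_b, n_a + m).
2: Set A^(0) = 1.
3: for k = 0, 1, 2, ... do
4:     Let (A^(k+1), B^(k+1)) minimize (3) with C = A^(k).
5: end for
```

*Remark 4.1:* Step 1 needs only an upper bound on $\nu_m$. The remaining steps are those that precede the sparse estimation step in [6, Algorithm 2].

## V. Main results

Sections V-A to V-C concern the large-sample iterates. Finite records are treated in Section V-D.

### A. Failure of global convergence

*Theorem 5.1 (Attracting cycles without undermodelling):* There are integers $n$ and $p_0$ with the following property. Let $m\ge0$, $\sigma^2>0$, $n_a=n$ and $n_b=n+m$. Then there exist an AR spectrum $\Phi$ of order at most $m+p_0$, and an identifiable plant in the model structure, such that the iterates from $A^{(0)}=1$ are all stable and converge to an attracting cycle of period two.

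*Proof:* Given in Appendix B. ■

*Remark 5.1:* Since all iterates are stable, a safeguard against unstable pre-filters, such as the one in [6], is never activated. An AR spectrum $\Phi$ also arises from a white input and moving average noise, so the theorem applies to the pre-filtered method with a white input. The proof proceeds by successive approximation and does not give numerical values for $n$ and $p_0$.

### B. Global convergence with a padded numerator

The following inequality makes no assumption on the plant beyond those of Section III.

*Lemma 5.1 (One-step inequality):* Assume (7) and put $\kappa:=\nu_m^2/(1-2\nu_m^2)\le1/2$. Let $C\in\mathcal S$, let $(A,B)$ minimize (4), and define

$$\Delta:=\sigma^2\|A/C-1\|^2+(1-\kappa)\,\|F(AG-B)/C\|^2 .$$

Then $A$ is stable, and for all complex polynomials $P\in\mathcal P_{n_a}$ and $R\in z\mathcal P_{n_b-1}$,

$$(\sigma^2+\Delta)\,\|P/A\|^2\le W(P,R;C). \tag{8}$$

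*Proof:* Given in Appendix C. ■

*Theorem 5.2 (Global convergence):* Assume (7), and let $G=B_o/A_o$ belong to the model structure. For every $\sigma^2>0$ and every $A^{(0)}\in\mathcal S$:

1) all iterates are stable, and $\|A_o/A^{(k)}\|$ is non-increasing;
2) $(A^{(k)},B^{(k)})$ converges to a pair $(A_*,B_*)$ with $A_*\in\mathcal S$ and $B_*/A_*=G$;
3) if the plant is identifiable, then $A_o$ is an attracting fixed point of $T$ and the convergence is geometric.

*Proof:* Given in Appendix D. ■

Parts 1) and 2) allow both polynomials to be over-parametrized.

*Corollary 5.1 (Amount of padding):* Let $m^*(p)$ be the least non-negative integer such that parts 1) and 2) of Theorem 5.2 hold for all AR spectra of order at most $p$, all orders $n_b\ge n_a+m^*(p)$ and all plants in the model structure. Then

$$p-p_0<m^*(p)\le p.$$

*Proof:* The upper bound follows from Proposition 4.1 and Theorem 5.2. The lower bound is trivial for $p<p_0$, and otherwise follows from Theorem 5.1 with $m=p-p_0$. ■

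### C. Undermodelling

A white input satisfies (7) with $m=0$. The next result shows that the assumption on the plant in Theorem 5.2 cannot be dropped, even then.

*Theorem 5.3 (Non-convergence under undermodelling):* Let $\Phi=1$, $n_a=n_b=2$ and $\sigma^2>0$. There is a plant with a finite impulse response for which the iterates from $A^{(0)}=1$ remain in a compact subset of $\mathcal S$ and do not converge.

*Proof:* Given in Appendix E. ■

Accuracy can be guaranteed without convergence. Define

$$J(A):=\min_B\|F(G-B/A)\|^2,\qquad \delta:=\inf_{A\in\mathcal S,\,B}\|F(G-B/A)\|_\infty,\qquad \gamma:=\|FG\|_\infty, \tag{9}$$

where $B$ ranges over the numerators in (2). Thus $J(A)$ is the excess output error variance after the numerator has been refitted by least squares.

*Theorem 5.4 (Accuracy along the iterates):* Assume (7). For any plant, the iterates from $A^{(0)}=1$ are stable and satisfy, for every $K\ge1$,

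$$\frac1K\sum_{k=1}^KJ(A^{(k)})\le3(\sigma^2+\gamma^2)\Big[\log_2\Big(1+\frac{\delta^2}{\sigma^2}\Big)+\frac{2n_a}K\Big]. \tag{10}$$

Every fixed point $A\in\mathcal S$ of $T$ satisfies $J(A)\le\delta^2/(1-\kappa)\le2\delta^2$.

Both statements remain true if $\delta$ is replaced by $\varsigma/\sqrt{1-\nu_m^2}$. Here $\varsigma$ is the $(n_a+1)$th singular value of the Hankel matrix $[\tilde g_{m+i+j-1}]_{i,j\ge1}$, and the $\tilde g_l$ are the Fourier coefficients of $\bar FG$.

*Proof:* Given in Appendix F. ■

*Remark 5.2:* For $\Phi=1$ and $m=0$, the statement on fixed points reduces to the bound of [9]. No stability margin or pole separation enters (10).

*Remark 5.3:* The bound (10) is weak when $\gamma\gg\sigma$. This can be corrected by damping. Adding $\mu\|A/C\|^2$ to (3), a term that involves no data, replaces $\sigma^2$ by $\sigma^2+\mu$ in (4). If $\sigma^2+\mu\ge\gamma^2$, then (10) gives

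$$\frac1K\sum_{k=1}^KJ(A^{(k)})\le9\delta^2+\frac{12\,n_a(\sigma^2+\mu)}K. \tag{11}$$

### D. Finite data records

*Theorem 5.5 (Finite records):* Under the assumptions of Sections III and IV-A, run the iteration based on (3) from $A^{(0)}=1$. With probability one, the following holds for all sufficiently large $N$.

1) If (7) holds and the plant is identifiable in the model structure, then the iterates are stable and converge geometrically in $k$. Their limit tends to $(A_o,B_o)$ as $N\to\infty$.
2) For the plants, spectra and orders of Theorems 5.1 and 5.3, the iterates are stable and do not converge.

*Proof:* Given in Appendix G. ■

*Remark 5.4:* The convergence hypothesis of [6, Theorem 5.5] can therefore fail, and part 1) gives a condition on $\Phi$ and the orders under which it holds. If the plant belonged to the structure before padding, the added coefficients are zeros of the true parameter vector. Padding does have a cost: it can slow the local convergence and increase the variance of the unpruned estimate.

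## VI. Examples

Let the input be white and let $H_o$ be a stable polynomial of degree $p$. Then $\Phi$ is AR of order $p$, so $n_b\ge n_a+p$ suffices for Theorem 5.2. By Corollary 5.1, no rule based on $p$ alone can save more than a fixed number of coefficients.

Next, let $F=1+az$ with $|a|<1$. This describes a moving average input with white noise, or a white input with first order AR noise. Taking $D=\sum_{j=0}^k(-az)^j$ in (5) gives $\pi_k\le|a|^{k+1}$. By the Cauchy-Schwarz inequality,

$$\nu_m\le|a|^m\sum_{l\ge1}\sqrt l\,|a|^l\le\frac{|a|^{m+1}}{(1-|a|)^{3/2}}.$$

Hence $m=2$ suffices for $|a|\le0.5$, and $m=13$ suffices for $|a|\le0.8$, whatever the order of the plant and the SNR.

## VII. Conclusions

We have shown that the Steiglitz-McBride iteration is not globally convergent in general. A colored input alone can make it cycle, and undermodelling alone can prevent convergence. For smooth positive spectra, a number of extra numerator coefficients determined by the spectrum removes the first failure. The same padding gives an error bound along the iterates in the presence of the second.

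Three questions remain open: the smallest order at which the cycles of Theorem 5.1 occur, whether the undamped iteration obeys (10) without the dependence on $\gamma/\sigma$, and what happens on finite records when the plant is not identifiable.

## Appendix A: Notation and a persistence lemma

We write $n=n_a$ and $\nu=\nu_m$. The closed span of $z,z^2,\dots$ in $L_2$ is $\mathcal H_+$, and $\mathcal H_-$ is its orthogonal complement. The corresponding projections are $\mathsf P_+$ and $\mathsf P_-$. Convergence of maps in $C^1$ means uniform convergence of the maps and of their first derivatives.

*Lemma A.1 (Persistence):* Let $T$ be a $C^1$ map on an open subset of a Euclidean space. Suppose that the orbit of $x_0$ stays in the domain and converges to an attracting cycle of period $p\ge1$ in the domain. Let $T_j\to T$ in $C^1$ on a neighborhood of the closure of this orbit. Then, for large $j$, the $T_j$-orbit of $x_0$ stays in that neighborhood and converges geometrically to an attracting cycle of period $p$. This cycle tends to that of $T$ as $j\to\infty$.

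*Proof:* Given in Appendix H. ■

## Appendix B: Proof of Theorem 5.1

By scaling $\Phi$ we may take $\sigma=1$. The construction uses *reduced maps*, which act on real polynomials $c\in\mathcal P_2$. Let $S$ be real and analytic near the closed disc, with $S(0)=0$, and let $\lambda$ be a symmetric positive measure on the circle. When $1+cS$ has no zeros in the closed disc, the reduced map sends $c$ to the minimizer $c'$ of

$$\Big\|\frac{(c'-c)S}{1+cS}\Big\|^2+\int\frac{|c'|^2}{|1+cS|^2}\,d\lambda. \tag{12}$$

Steps 1 and 2 produce a cycle for an idealized version of (12). Step 3 transfers it to (12), and Step 4 to (4). Two auxiliary results are needed, both proved in Appendix H.

*Lemma B.1:* At two distinct real points, any positive values and any real derivatives can be interpolated by a finite positive combination of functions $t\mapsto1/((t-\alpha)^2+\beta^2)$, with $\alpha\in\mathbb R$ and $\beta>0$.

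*Lemma B.2:* Let $\zeta_s$ be finitely many distinct points of the open upper half circle, and let $h_s\in\mathbb C$. Let $\mathcal O$ be a countable compact set of real polynomials $c\in\mathcal P_2$ for which $1+zc$ is stable and $1+h_sc(\zeta_s)\ne0$ for all $s$. Then there are real functions $S_k$, analytic near the closed disc and uniformly bounded on it, with $S_k(0)=0$, such that:

- $S_k(\zeta_s)\to h_s$, and $S_k(z)\to z$ at all points of the closed disc other than the $\zeta_s$ and $\bar\zeta_s$;
- $|1+cS_k|$ is bounded away from zero on the closed disc, uniformly for large $k$ and for $c$ in a neighborhood of $\mathcal O$.

**Step 1: two points.** Call $c$ *symmetric* if $c=a+bz+az^2$. Then $c(e^{i\omega})=e^{i\omega}r(x)$, where $x=\cos\omega$ and $r(x)=b+2ax$. Take

$$c_0=-0.7+0.9z-0.7z^2,\qquad c_1=-0.7+0.5z-0.7z^2,$$

so that $r_0=0.9-1.4x$ and $r_1=0.5-1.4x$. Both polynomials $1+zc_i$ are stable, since they satisfy the Jury conditions $1+b\pm2a>0$ and $|b-a^2|<1-a^2$.

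The moments $\varrho_k=\int\cos(k\omega)/|1+zc|^2$ obey the Yule-Walker equations

$$(1+b)\varrho_1+a(\varrho_0+\varrho_2)=0,\qquad \varrho_2+2a\varrho_1+b\varrho_0=0.$$

The mean of $x$ under the weight $1/|1+zc|^2$ is therefore $\varrho_1/\varrho_0=-a(1-b)/(1+b-2a^2)$. It equals $7/92$ for $c_0$ and $35/52$ for $c_1$.

Let $(x_1,x_2,x_3,x_4)=(0,\frac14,\frac23,\frac34)$. We claim that there are weights $w_{ij}>0$ such that, for $i=0,1$ and every affine function $f$ of $x$,

$$\int\frac{(r_{1-i}-r_i)f}{|1+zc_i|^2}+\sum_{j=1}^4w_{ij}\,r_{1-i}(x_j)f(x_j)=0. \tag{13}$$

For $i=0$, the integral is a negative multiple of $f(7/92)$. Since $x_1<7/92<x_2$ and $r_1>0$ at $x_1$ and $x_2$, it is cancelled by positive weights at these two nodes. For $i=1$, the integral is a positive multiple of $f(35/52)$, with $x_3<35/52<x_4$ and $r_0<0$ at $x_3$ and $x_4$, so the same argument applies. Evaluations at two nodes form a basis of the linear functionals on affine functions. In each case the other two nodes can therefore be given small positive weights, and the claim follows.

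**Step 2: an idealized map.** Let $c'$ minimize

$$\Big\|\frac{c'-c}{1+zc}\Big\|^2+\sum_sv_s\frac{|c'(\zeta_s)|^2}{|1+h_sc(\zeta_s)|^2}. \tag{14}$$

The sum is finite, $v_s>0$ and $h_s\zeta_s\notin\mathbb R$. For now each $\zeta_s$ is one of the four points $e^{i\arccos x_j}$, and all four occur.

Both quadratic forms in (14) have real, positive definite $3\times3$ Toeplitz matrices. Such matrices preserve the symmetric polynomials and have $1-z^2$ as an eigenvector. Hence $c'$ is symmetric whenever $c$ is. For general $c$, the component along $1-z^2$ is multiplied by a factor in $(0,1)$ that depends smoothly on $c$.

For symmetric $c$, let $r^+$ be the affine function corresponding to $c'$. The normal equations are

$$\int\frac{(r^+-r)f}{|1+zc|^2}+\sum_{j=1}^4W_j(r(x_j))\,r^+(x_j)f(x_j)=0\quad\text{for all affine }f. \tag{15}$$

Here $W_j(t)=\sum v_s/|1+h_s\zeta_st|^2$, summed over the terms at node $j$. It can be any combination of the type in Lemma B.1.

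Since $r_0(x_j)\ne r_1(x_j)$, we may prescribe $W_j(r_i(x_j))=w_{ij}$. By (13), the map then exchanges $c_0$ and $c_1$. The derivatives $W_j'(r_i(x_j))$ are still free.

Differentiate (15) with respect to $r$ in a direction $g$, at $r=r_i$, keeping $r^+=r_{1-i}$ fixed. Since $|1+zc|^2=(\cos2\omega+r(x))^2+\sin^22\omega$, the integral contributes the integral of $fg$ against a fixed function. This is a symmetric bilinear form in $(f,g)$. The sum contributes

$$\sum_jW_j'(r_i(x_j))\,r_{1-i}(x_j)\,f(x_j)g(x_j).$$

The forms $f(x_j)g(x_j)$ span all symmetric bilinear forms on affine functions, and $r_{1-i}(x_j)\ne0$. We can thus choose the derivatives so that the two contributions cancel.

The Jacobian of the map then vanishes along the symmetric polynomials, at both $c_0$ and $c_1$. The Jacobian of its second iterate has two zero eigenvalues and one eigenvalue in $(0,1)$. So $\{c_0,c_1\}$ is an attracting cycle.

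**Step 3: a reduced map.** We make four successive approximations. By Lemma A.1, each preserves the property that the orbit of $c_0$ converges to an attracting cycle of period two.

i) Move the points $\zeta_s$ slightly along the circle, so that they become distinct. Let $\mathcal O$ be the closure of the resulting orbit of $c_0$. It is countable and compact.

ii) Apply Lemma B.2, and let $\lambda$ have mass $v_s/2$ at $\zeta_s$ and at $\bar\zeta_s$. By dominated convergence, the reduced maps with $S=S_k$ converge to the map (14) in $C^1$ near $\mathcal O$. Fix a large $k$ and put $S=S_k$.

iii) Let $A_d$ be a Taylor polynomial of high degree of $S/(1+c_0S)$, and put

$$A_o:=1-c_0A_d,\qquad n:=\deg A_o=\deg A_d+2.$$

On the closed disc, $A_o$ is uniformly close to $1/(1+c_0S)$, so it is stable. Also, $A_d/A_o$ is uniformly close to $S$. Replace $S$ by $A_d/A_o$.

iv) AR spectra are weakly dense among symmetric positive measures: one adds a small constant density and matches finitely many moments. We may therefore replace $\lambda$ by the measure with density $\Phi_0/|A_o|^4$, where $\Phi_0$ is an AR spectrum.

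None of these choices depends on $m$.

**Step 4: the plant and the input.** Let $n_b=n+m$, $d=2n+m-3$ and $\Pi=1-\tau z^d$, where $\tau\le1$ is close to $1$.

The polynomials $A_d$ and $A_o$ are coprime. Hence there are unique polynomials $B_o\in z\mathcal P_{n-1}$ and $B_d$, depending continuously on $\tau$, such that

$$A_dB_o-B_dA_o=z\Pi .$$

This identity gives $B_d(0)=0$ and $\deg B_d\le n_b-2$. A common zero of $A_o$ and $B_o$ would be a zero of $z\Pi$, which is impossible for $\tau$ near $1$ because $A_o$ is stable. Thus $G:=B_o/A_o$ is identifiable.

It follows that $(A,B)\mapsto(AB_o-BA_o)/z$ is an injective affine map from the pairs (2) to $\mathcal P_{d+2}$. Counting dimensions, it is a bijection, also at $\tau=1$. We may therefore use coordinates $c'\in\mathcal P_2$ and $R\in\mathcal P_{d-1}$ defined by

$$AB_o-BA_o=z(\Pi c'+R).$$

The pairs with $R=0$ are exactly $(A,B)=(A_o+c'A_d,\;B_o+c'B_d)$.

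For $\tau<1$ put $\Phi:=\Phi_0/|\Pi|^2$. This spectrum is AR of order at most $m+p_0$, where $p_0$ is $2n-3$ plus the order of $\Phi_0$. The criterion (4) becomes

$$\int\Big|c'+\frac R\Pi\Big|^2\frac{\Phi_0}{|A_oC|^2}+\Big\|\frac AC\Big\|^2 .$$

Substitute $R=\sqrt{1-\tau^2}\,\tilde R$ and let $\tau\uparrow1$. The density $(1-\tau^2)/|\Pi|^2$ converges weakly to the uniform distribution on the $d$th roots of unity. The cross term vanishes in the limit, since $\int1/|\Pi|=O(\log\frac1{1-\tau})$. Hence the criterion tends to

$$\int\frac{|c'|^2\Phi_0}{|A_oC|^2}+\Big\|\frac{A_o+c'A_d}{C}\Big\|^2+\frac1d\sum_{\zeta^d=1}\frac{|\tilde R|^2\Phi_0}{|A_oC|^2}(\zeta). \tag{16}$$

Its coefficients converge in $C^1$ on compact sets of $C\in\mathcal S$.

The function (16) is strictly convex. So $T$ converges in $C^1$ on compact sets to a map $T_\infty$ with range in the affine space $\{A_o+cA_d\}$. For $C=A_o+cA_d=A_o(1+cS)$, the first two terms of (16) equal (12) plus one. On this affine space, $T_\infty$ is thus the reduced map of Step 3. The remaining eigenvalues of the Jacobian of $T_\infty^2$ are zero, so the cycle is attracting for $T_\infty$.

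Finally, the initial point $c_0$ corresponds to $A_o+c_0A_d=1$. Lemma A.1 gives the theorem for $\tau$ sufficiently close to $1$. ■

## Appendix C: Proof of Lemma 5.1

For complex $P\in\mathcal P_n$, define the Hermitian forms

$$Q(P):=\min_{R\in z\mathcal P_{n_b-1}}\Big\|\frac{F(PG-R)}C\Big\|^2,\qquad M(P):=Q(P)+\sigma^2\Big\|\frac PC\Big\|^2 .$$

Their matrices are real. The normal equations therefore say that $A$ is $M$-orthogonal to the complex space $z\mathcal P_{n-1}$. Since $A/C-1\in\mathcal H_+$,

$$M(A)=\sigma^2+\sigma^2\|A/C-1\|^2+Q(A). \tag{17}$$

**Step 1: a formula for $Q$.** Consider the unimodular function

$$U:=z^{n_b}\frac{\bar C}{C}\frac F{\bar F}=z^mV\frac F{\bar F},$$

where $V=z^n\bar C/C$ is inner. For $h\in\mathcal H_+$, put $\Gamma h:=\mathsf P_-(Uh)$ and $\mathsf Th:=\mathsf P_+(Uh)$. Then $\mathsf T^*\mathsf T=I-\Gamma^*\Gamma$.

If $l\ge1$ and $D\in\mathcal P_{m+l-1}$, the function $z^{m+l}VF\bar D$ lies in $\mathcal H_+$. Its distance from $Uz^l$ is $\|1-FD\|$. Hence $\|\Gamma z^l\|\le\pi_{m+l-1}$, whatever $C$ and $n$ are. For $h=\sum_{l\ge1}h(l)z^l$, this gives

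$$\|\Gamma h\|\le\sum_{l\ge1}\pi_{m+l-1}|h(l)|,\qquad\text{and in particular}\quad\|\Gamma\|\le\nu. \tag{18}$$

The number $Q(P)$ is the squared distance from $X:=FGP/C\in\mathcal H_+$ to the space $(F/C)\,z\mathcal P_{n_b-1}$. Since $F/C$ is invertible in $H_\infty$, the orthogonal complement of that space is

$$\overline{(C/F)}\,\big(\mathcal H_-+z^{n_b}\mathcal H_+\big)=\mathcal H_-+U\mathcal H_+=\mathcal H_-\oplus\mathsf T\mathcal H_+ .$$

Projecting $X$ onto the range of $\mathsf T$ yields

$$Q(P)=\langle(I-\Gamma^*\Gamma)^{-1}\xi_P,\xi_P\rangle,\qquad \xi_P:=\mathsf T^*X=\mathsf P_+\big(\bar z^{\,n_b}\bar FGP/\bar C\big). \tag{19}$$

Because $(I-\Gamma^*\Gamma)^{-1}=I+\Gamma^*(I-\Gamma\Gamma^*)^{-1}\Gamma$, we obtain

$$\|\xi_P\|^2\le Q(P)\le\|\xi_P\|^2+\frac{\|\Gamma\xi_P\|^2}{1-\nu^2}\le\frac{\|\xi_P\|^2}{1-\nu^2}. \tag{20}$$

For $l\ge0$, let $\xi_P(l)$ be the $l$th Fourier coefficient of $\bar z^{\,n_b}\bar FGP/\bar C$. Only the indices $l\ge1$ contribute to $\xi_P$. For $P\in\mathcal P_{n-1}$ we have $\xi_{zP}(l)=\xi_P(l-1)$, and the noise terms of $M(P)$ and $M(zP)$ are equal. Thus (20) gives

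$$M(zP)-M(P)\ge|\xi_P(0)|^2-\frac{\|\Gamma\xi_P\|^2}{1-\nu^2}. \tag{21}$$

**Step 2: stability.** Suppose that $A=(1-\lambda z)P$ with $|\lambda|\ge1$ and $P\in\mathcal P_{n-1}$. Then $P=A+\lambda zP$, so $M(P)=M(A)+|\lambda|^2M(zP)$ by orthogonality. From (21),

$$M(A)+(|\lambda|^2-1)M(zP)+|\xi_P(0)|^2\le\frac{\|\Gamma\xi_P\|^2}{1-\nu^2}. \tag{22}$$

Also, $\xi_P(l)=\xi_A(l)+\lambda\xi_P(l-1)$ for $l\ge1$, whence

$$|\xi_P(l)|-|\xi_P(l-1)|\le|\xi_A(l)|+(|\lambda|-1)|\xi_{zP}(l)|.$$

Summing and using the Cauchy-Schwarz inequality,

$$|\xi_P(l)|\le\sqrt l\,\big(|\xi_P(0)|+\|\xi_A\|+(|\lambda|-1)\|\xi_{zP}\|\big).$$

Insert this in (18). Since $3\nu^2/(1-\nu^2)\le1$ and $(|\lambda|-1)^2\le|\lambda|^2-1$, the right side of (22) is at most

$$|\xi_P(0)|^2+Q(A)+(|\lambda|^2-1)M(zP).$$

Hence $M(A)\le Q(A)$, which contradicts (17). So $A$ is stable.

**Step 3: the inequality.** Given $P\in\mathcal P_n$, perform the power series division of $P$ by $A$:

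$$P_0=P,\qquad P_j=\alpha_jA+zP_{j+1},\qquad\alpha_j=P_j(0).$$

Then $P/A=\sum_j\alpha_jz^j$, and $P_j\in\mathcal P_{n-1}$ for $j\ge1$. By Step 2, $P_j\to0$ geometrically. Orthogonality gives $M(P_j)=|\alpha_j|^2M(A)+M(zP_{j+1})$. Summing over $j$,

$$M(P)=M(A)\|P/A\|^2+\sum_{j\ge1}\big[M(zP_j)-M(P_j)\big]. \tag{23}$$

Put $\beta_l:=(\sum_{j\ge1}|\xi_{P_j}(l)|^2)^{1/2}$ and $\eta:=\|\xi_A\|\,\|P/A\|$. The identity

$$\xi_{P_j}(l)=\alpha_j\xi_A(l)+\xi_{P_{j+1}}(l-1)$$

implies $\beta_l\le\beta_{l-1}+|\xi_A(l)|\,\|P/A\|$. Hence $\beta_l\le\beta_0+\sqrt l\,\eta$. By (18) and Minkowski's inequality,

$$\Big(\sum_{j\ge1}\|\Gamma\xi_{P_j}\|^2\Big)^{1/2}\le\sum_{l\ge1}\pi_{m+l-1}\beta_l\le\nu(\beta_0+\eta).$$

By (21), the sum in (23) is therefore at least

$$\beta_0^2-\frac{\nu^2}{1-\nu^2}(\beta_0+\eta)^2\ge-\kappa\eta^2\ge-\kappa\,Q(A)\,\|P/A\|^2 .$$

The first inequality follows by minimizing over $\beta_0$, and the second from (20).

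By (17), $M(A)-\kappa Q(A)=\sigma^2+\Delta$. Since $M(P)\le W(P,R;C)$, this proves (8). ■

## Appendix D: Proof of Theorem 5.2

Stability follows from Lemma 5.1 by induction. Let $\Delta_k$ be the value of $\Delta$ for $C=A^{(k)}$. For any pair $(P,R)$ of the form (2) with $PG=R$, (8) reads

$$(1+\Delta_k/\sigma^2)\,\|P/A^{(k+1)}\|^2\le\|P/A^{(k)}\|^2 . \tag{24}$$

Taking $P=A_o$ proves part 1).

These norms are at least $1$, so $\Delta_k\to0$. Every $C\in\mathcal S$ has $\|C\|_\infty\le2^n$, and $1/F$ is bounded. Therefore

$$\|A^{(k)}G-B^{(k)}\|\to0. \tag{25}$$

The set $\mathcal S$ is bounded, so a subsequence of $A^{(k)}$ converges to some $A_*$. By Hurwitz's theorem, $A_*$ has no zeros in the open disc. By Fatou's lemma, $\|A_o/A_*\|<\infty$, which excludes zeros on the circle. Thus $A_*\in\mathcal S$, and (25) shows that $B_*:=A_*G$ lies in $z\mathcal P_{n_b-1}$.

We can now apply (24) with $P=A_*$. The sequence

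$$\|A_*/A^{(k)}\|^2=1+\|A_*/A^{(k)}-1\|^2$$

is non-increasing and tends to $1$ along the subsequence. Hence the whole sequence $A^{(k)}$ tends to $A_*$, and $B^{(k)}\to B_*$ by (25). This proves part 2).

For part 3), note that every $A$ of the form (2) satisfies

$$M(A)=Q(A-A_o)+\sigma^2+\sigma^2\|(A-C)/C\|^2 .$$

Let $\mathbf Q_C$ and $\mathbf R_C$ be the matrices of $Q$ and $\sigma^2\|\cdot/C\|^2$ on $z\mathcal P_{n-1}$. Then

$$T(C)-A_o=(\mathbf Q_C+\mathbf R_C)^{-1}\mathbf R_C\,(C-A_o).$$

Identifiability makes $\mathbf Q_C$ positive definite. The Jacobian of $T$ at $A_o$ therefore has all its eigenvalues in $(0,1)$, as in [7]. Together with part 2), this gives geometric convergence. ■

## Appendix E: Proof of Theorem 5.3

Identify $C=1+a_1z+a_2z^2$ with $a=(a_1,a_2)$. We take $G=z+z^4+z^LG_1$, where $G_1$ is a real polynomial with

$$|G_1|^2=\rho+2\epsilon\cos\omega-\cos3\omega+2(1+\mu)\cos4\omega-2\Lambda\cos8\omega .$$

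Such a $G_1$ exists for large $\rho$, by the Fejér-Riesz theorem. The constants will be chosen in the order $\Lambda,\mu,\epsilon,\rho,L$.

**The limiting vector field.** Here $F=1$ and $\Gamma=0$, so (19) gives $Q(P)=\|\xi_P\|^2$. The coefficients of $1/C$ decay geometrically. Hence, as $L\to\infty$,

$$Q(P)\to\|\chi_P\|^2+\|G_1P/C\|^2,\qquad\chi_P:=\mathsf P_+\big((\bar z+z^2)P/\bar C\big),$$

in $C^1$ on compact subsets of $\mathcal S$.

Let $\ell_k(a)$ be the coefficient of $z^k$ in $\log C$. Since $z^j/C=\partial_{a_j}\log C$, the limiting $M$-inner product of $C$ and $z^j$ is

$$\langle\chi_C,\chi_{z^j}\rangle+\partial_{a_j}\Psi,\qquad\Psi:=\epsilon\ell_1-\tfrac12\ell_3+(1+\mu)\ell_4-\Lambda\ell_8 .$$

The limiting matrix of $M$ on the span of $z$ and $z^2$ is $(\sigma^2+\rho)\mathbf R(a)$ plus a matrix independent of $\rho$. Here $\mathbf R(a)$ is the Gram matrix of $z/C$ and $z^2/C$, so $\mathbf R(0)=I$. The normal equations thus give

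$$T(a)=a+\frac{\tilde f(a)}{\sigma^2+\rho}. \tag{26}$$

By taking first $\rho$ and then $L$ large, $\tilde f$ can be made arbitrarily close in $C^1$, near the origin, to

$$f(a):=-\mathbf R(a)^{-1}\big[\langle\chi_C,\chi_{z^j}\rangle+\partial_{a_j}\Psi\big]_{j=1,2}.$$

**Expansion at the origin.** Up to terms of order $|a|^2$,

$$\chi_C=z^2+a_1(z^3-z)+a_2(z+z^4),$$
$$\chi_z=z^3-a_1z^2-a_2z,\qquad\chi_{z^2}=z+z^4-a_1z^3-a_2z^2 .$$

To first order, the two inner products are therefore $0$ and $a_2-a_1$. Furthermore,

$$\ell_1=a_1,\quad\ell_3=-a_1a_2+O(|a|^3),\quad\ell_4=-\tfrac12a_2^2+O(|a|^3),\quad\ell_8=-\tfrac14a_2^4+O(|a|^5).$$

For $\epsilon=0$ we obtain

$$f(a)=\big(-\tfrac12a_2,\ \tfrac12a_1+\mu a_2\big)+O(|a|^2).$$

Up to third order, $\Lambda$ enters only through the term $(0,-\Lambda a_2^3)$.

At $\mu=\epsilon=0$, the linear part is a rotation. The cubic coefficient of the radial equation in the Hopf normal form [18, Section 3.4] is a constant independent of $\Lambda$, minus $3\Lambda/8$. Fix $\Lambda$ so that it is negative. The squared radius in normal form coordinates is then a smooth function $E(a)=|a|^2+O(|a|^3)$ with $\nabla E\cdot f<0$ for small $a\ne0$.

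**A trapping region.** Choose a small closed ball $\mathcal B\subset\mathcal S$ about the origin on which $\|Df-Df(0)\|\le1/8$. Choose a small sublevel set $\mathcal D$ of $E$ in the interior of $\mathcal B$. Both singular values of $Df(0)$ equal $1/2$. Hence every vector field sufficiently $C^1$-close to $f$ is injective on $\mathcal B$, and it points strictly inward on the boundary of $\mathcal D$.

Now take $\mu>0$ small, and then $\epsilon\ne0$ small. The resulting field $f$ has a unique zero in $\mathcal B$, at which both eigenvalues of $Df$ have positive real parts. Also, $f(0)=(-\epsilon,0)\ne0$.

For large $\rho$ and $L$, the map (26) consequently has the following properties:

- it maps $\mathcal D$ into the interior of $\mathcal D$;
- it satisfies $\|DT-I\|<1$ on $\mathcal B$, so it is injective there;
- it has a unique fixed point $a^*\ne0$ in $\mathcal B$, and both eigenvalues of $DT(a^*)$ have modulus greater than one.

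The orbit of $a=0$ stays in $\mathcal D$. If it converged, its limit would be $a^*$. Since $a^*$ is repelling, the orbit would have to reach $a^*$ in finitely many steps, and injectivity would force $a^*=0$. This is a contradiction.

The three properties persist under small $C^1$ perturbations of $T$, which will be used in Appendix G. ■

## Appendix F: Proof of Theorem 5.4

Suppose that a stable, possibly complex $P\in\mathcal P_n$ with $P(0)=1$ satisfies

$$Q(P)\le\delta_1^2\,\|P/C\|^2\quad\text{for all }C\in\mathcal S. \tag{27}$$

Any stable model $R/P$ of the form (2) provides such a $P$, with $\delta_1=\|F(G-R/P)\|_\infty$. By Lemma 5.1, the iterates are stable and

$$(\sigma^2+\Delta_k)\,\|P/A^{(k+1)}\|^2\le(\sigma^2+\delta_1^2)\,\|P/A^{(k)}\|^2 . \tag{28}$$

At a fixed point $A$, this gives $(1-\kappa)J(A)=\Delta\le\delta_1^2$. For $A^{(0)}=1$, we have $\|P/A^{(0)}\|^2\le4^n$ and $\|P/A^{(K)}\|\ge1$. Hence

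$$\sum_{k=0}^{K-1}\log_2(1+\Delta_k/\sigma^2)\le K\log_2(1+\delta_1^2/\sigma^2)+2n. \tag{29}$$

It remains to compare $J$ with $\Delta$. Let $A=T(C)$. Then $J(A)$ is the value of $Q(A)$ computed with the pre-filter $A$ in place of $C$. Since $|A/\bar C-A/\bar A|=|A/C-1|$, this change of pre-filter alters $\xi_A$ in (19) by at most $\gamma\|A/C-1\|$ in norm. By (20) and the Cauchy-Schwarz inequality,

$$J(A)\le\frac43\Big(Q(A)^{1/2}+\gamma\|A/C-1\|\Big)^2\le\frac43\Big(2+\frac{\gamma^2}{\sigma^2}\Big)\Delta\le3(\sigma^2+\gamma^2)\frac{\Delta}{\sigma^2}.$$

Taking $B=0$ in (9) also shows that $J(A)\le\gamma^2$. Thus $x:=J(A)/(3(\sigma^2+\gamma^2))$ lies in $[0,1]$, and

$$x\le\log_2(1+x)\le\log_2(1+\Delta/\sigma^2).$$

Combining this with (29) proves (10) with $\delta_1$ in place of $\delta$. Taking the infimum over models gives the statements with $\delta$.

For the Hankel version, put $P^\sharp:=z^n\bar P$. By (19), $\|\xi_P\|$ is the norm of the Hankel matrix of the theorem applied to the coefficient sequence of $P^\sharp/C$.

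The theorem of Adamjan, Arov and Krein [19] states that, for a bounded Hankel operator on $H_2$, there is a Blaschke product $b$ of degree at most $n$ such that the restriction of the operator to $bH_2$ has norm equal to its $(n+1)$th singular value. Let $P$ be the denominator of $b$, normalized by $P(0)=1$. Then $P^\sharp/C\in bH_2$, so $\|\xi_P\|\le\varsigma\|P/C\|$. By (20), condition (27) holds with $\delta_1=\varsigma/\sqrt{1-\nu^2}$. ■

## Appendix G: Proof of Theorem 5.5

Up to sign, the coefficients of the quadratic function (3) have the form

$$\frac1N\sum_{t=1}^N\Big[\frac{z^iK_N}Cx_t\Big]\Big[\frac{z^jK_N}Cx'_t\Big],\qquad x,x'\in\{u,y\}. \tag{30}$$

They are holomorphic in the coefficients of $C$. On $N$ samples with zero initial conditions, a causal filter has gain at most its $H_\infty$ norm. Hence, almost surely, the functions (30) are bounded uniformly for large $N$ on compact sets of complex stable polynomials $C$.

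Fix $C\in\mathcal S$. By the same gain bound, replacing $K_N$ by $1/H_o$ changes (30) by $o(1)$. The filter $1/(H_oC)$ is rational and stable, so the effect of its initial conditions decays geometrically. By the ergodic theorem and the independence of $w$ and $e$, (30) converges almost surely to the corresponding coefficient of (4).

This convergence holds simultaneously on a countable dense subset of $\mathcal S$. Cauchy's estimates and the Arzelà-Ascoli theorem upgrade it to $C^1$ convergence on compact subsets of $\mathcal S$. Since (4) is strictly convex, the minimizers converge in the same sense.

Part 1) now follows from Theorem 5.2 and Lemma A.1 with $p=1$. Part 2) follows from Theorem 5.1 and Lemma A.1 with $p=2$, and from the last sentence of Appendix E. ■

## Appendix H: Proof of auxiliary results

*Proof of Proposition 4.1:* Write $1/F=\sum_jd_jz^j$. Truncating this series in (5) gives

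$$\pi_k\le\|F\|_\infty\Big(\sum_{j>k}d_j^2\Big)^{1/2}.$$

This settles the AR and rational cases.

If $\Phi$ is positive and twice continuously differentiable, then $\log F$ has a square integrable second derivative on the circle. In particular, $\log F$ and its first derivative are bounded, so $1/F=\exp(-\log F)$ also has a square integrable second derivative. Hence $\sum_jj^4d_j^2<\infty$ and $\pi_k=O((k+1)^{-2})$. It follows that $\nu_m=O(\sum_l\sqrt l\,(m+l)^{-2})\to0$. ■

*Proof of Lemma A.1:* Let $x_*$ be a point of the cycle. Choose a norm, and a small closed ball about $x_*$, on which the Jacobian of $T^p$ has norm at most some $\theta<1$. For large $j$, $T_j^p$ is a contraction of this ball into itself. Its fixed point tends to $x_*$, and so has least period $p$ for large $j$.

The $T$-orbit of $x_0$ enters the interior of the ball after finitely many steps. For large $j$, the $T_j$-orbit stays close to it during these steps and enters the ball as well. ■

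*Proof of Lemma B.1:* Let the points be $t_0$ and $t_1$. The attainable vectors $(W(t_0),W'(t_0),W(t_1),W'(t_1))$ form a convex cone. Given $v>0$ and $v'\in\mathbb R$, take

$$W(t)=\frac{v\beta^2}{\big(t-t_0-v'\beta^2/(2v)\big)^2+\beta^2}.$$

As $\beta\to0$, the corresponding vector tends to $(v,v',0,0)$. The same construction works at $t_1$. The closure of the cone therefore contains the open set of vectors whose first and third entries are positive. A convex set in $\mathbb R^4$ contains the interior of its closure, which proves the lemma. ■

*Proof of Lemma B.2:* Let

$$\Omega_s:=\{h\in\mathbb C:\ 1+hc(\zeta_s)\ne0\text{ for all }c\in\mathcal O\}.$$

This set is open and has a countable complement, so it is connected. It contains both $\zeta_s$ and $h_s$.

Choose a bounded simply connected subdomain of $\Omega_s$ containing these two points, and a Riemann map $\psi$ onto it with $\psi(0)=\zeta_s$. Then $\varphi_s(w):=\psi(\psi^{-1}(h_s)\,w)$ is analytic near the closed disc. It maps the closed disc to a compact subset of $\Omega_s$, with $\varphi_s(0)=\zeta_s$ and $\varphi_s(1)=h_s$. Define

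$$\phi_{s,k}(z):=\varphi_s\Big(\bar\zeta_sz\Big(\frac{1+\bar\zeta_sz}2\Big)^k\Big)-\zeta_s,\qquad S_k(z):=z+\sum_s\Big[\phi_{s,k}(z)+\overline{\phi_{s,k}(\bar z)}\Big].$$

The functions $\phi_{s,k}$ are uniformly bounded on the closed disc, vanish at $0$, and equal $h_s-\zeta_s$ at $\zeta_s$. They tend to zero uniformly outside any neighborhood of $\zeta_s$. This proves all the assertions except the lower bound.

For $z$ in a small neighborhood of $\zeta_s$ and large $k$, the value $S_k(z)$ is close to the image of the closed disc under $\varphi_s$, and $c(z)$ is close to $c(\zeta_s)$. By compactness, $|1+cS_k|$ is bounded away from zero there, uniformly for $c$ near $\mathcal O$. The same holds near $\bar\zeta_s$ by symmetry. On the rest of the closed disc, $S_k\to z$ uniformly, and the bound follows from the stability of $1+zc$. ■
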